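# Popular Half-Integral and Mixed Matchings with Capacities

Claude

*Autonomous unpublished manuscript*

## Abstract

In a marriage instance with strict preferences, a min-cost popular half-integral matching can be found in polynomial time (Kavitha), and no popular mixed matching is cheaper (Huang and Kavitha). We study these questions for many-to-many matchings under the voting rule of Brandl and Kavitha, where edge probabilities no longer determine whether a mixed matching is popular.

Suppose a stable matching fills every vertex of capacity at least 2. We show that some min-cost popular mixed matching is then a fair lottery over two matchings, and we compute one in polynomial time. The hypothesis cannot be dropped: with a single vertex of capacity 2, the min-cost popular half-integral matching problem is NP-hard. Nevertheless, in every instance one can optimize in polynomial time over the popular mixed matchings that give prescribed numbers of partners to the vertices of capacity at least 2. This solves the min-cost popular mixed matching problem whenever stable matchings have maximum size.

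**Keywords and phrases** popular matchings, many-to-many matchings, half-integrality, weak separation, valuated matroids

## 1 Introduction

Let $G=(A\cup B,E)$ be a simple bipartite graph with no isolated vertices, in which every vertex $v$ strictly ranks the set $E(v)$ of its edges. Each vertex has integer quotas $0\le \mathsf{low}(v)\le\mathsf{cap}(v)\le |E(v)|$. A *matching* is a set $M\subseteq E$ with $\mathsf{low}(v)\le|M(v)|\le\mathsf{cap}(v)$ for all $v$, where $M(v)=M\cap E(v)$. We assume that a matching exists. We call $|M(v)|$ the *degree* of $v$ in $M$, and $v$ is *full* if its degree is $\mathsf{cap}(v)$.

The usual many-to-many setting has $\mathsf{low}=0$. There, a matching $M$ is *stable* if every edge outside $M$ has an endpoint that is full and prefers all its edges in $M$ to this edge. A *marriage instance* has $\mathsf{low}=0$ and $\mathsf{cap}=1$.

Vertices vote by the rule of Brandl and Kavitha [1]. To compare $S,T\subseteq E(v)$, pad the smaller of $S\setminus T$ and $T\setminus S$ with blanks, which are worse than all edges, and pair up the two sets. Count the pairs won by $S$ minus the pairs won by $T$. The minimum of this count over all pairings is $\mathsf{vote}_v(S,T)$. Put $\Delta(M,N)=\sum_v\mathsf{vote}_v(M(v),N(v))$.

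▶ **Definition 1.** A *mixed matching* is a probability distribution $\Pi$ on matchings. It is *popular* if $\Delta(\Pi,N):=\mathbb E_{M\sim\Pi}\,\Delta(M,N)\ge0$ for every matching $N$. A *half-integral matching* is a fair lottery over two matchings, which may coincide.

A matching is popular if the point mass on it is popular. Let $x(\Pi)\in[0,1]^E$ be the vector of edge probabilities of $\Pi$, and let $\mathcal P$ be the polytope $\{x(\Pi):\Pi\text{ popular}\}$. Given $c:E\to\mathbb Q$, the cost of $\Pi$ is $c\cdot x(\Pi)$.

For marriage instances, Kavitha [11] computed a min-cost popular half-integral matching in polynomial time. Huang and Kavitha [10] then proved that $\mathcal P$ is half-integral, and that it is integral when a stable matching is perfect. Both papers rest on the linear description of $\mathcal P$ from [13], which uses the fact that $\Delta(\Pi,N)$ depends only on $x(\Pi)$ and $N$. With capacities, two lotteries can have the same edge probabilities while only one of them is popular (Section 2). So even optimizing over popular mixed matchings needs a new argument.

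**Our results and techniques.** Call $v$ *wide* if $\mathsf{cap}(v)-\mathsf{low}(v)\ge2$. Call an instance *exact* if $\mathsf{low}=\mathsf{cap}$; its matchings are called *perfect*.

1. Suppose there are no wide vertices, or $\mathsf{low}=0$ and a stable matching fills every wide vertex. Then $\mathcal P$ is half-integral, and in polynomial time we find a half-integral matching that has minimum cost among all popular mixed matchings (Theorem 12). If the instance is exact, or $\mathsf{low}=0$ and a stable matching fills every vertex, then $\mathcal P$ is integral (Corollary 13).
2. In any instance, once the degrees of the wide vertices are prescribed, a min-cost popular mixed matching with these degrees can be found in polynomial time, if one exists (Theorem 14). Nothing needs to be prescribed if $\mathsf{low}=0$ and stable matchings have maximum size. This covers all hospitals/residents instances with complete lists.
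3. With $\mathsf{low}=0$, one vertex of capacity 2 and all other capacities 1, the min-cost popular half-integral matching problem is NP-hard, and $\mathcal P$ need not be half-integral (Theorem 15).

Marriage instances have no wide vertices. Thus the first result contains the main theorem of [11] and the two bipartite theorems of [10], while allowing arbitrarily large capacities on both sides.

Our starting point is that a popular mixed matching must not lose to the matchings in its own support. In an exact instance, this forces the sets received by any one vertex to be *weakly separated* in the sense of Leclerc and Zelevinsky [14]. The expected vote of each vertex is then an M-convex function, and valuated matroid intersection supplies a dual witness. We round this witness with a single random number, preserving the whole distribution of sets at every vertex.

**Background.** Popularity is due to Gärdenfors [7]. Finding a min-cost popular matching is NP-hard even in marriage instances [6]. Max-size popular matchings can be computed efficiently under capacities [1] and under matroid constraints [4]. Csáji [2] studies a different notion of fractional popularity with unit capacities. Kavitha and Makino [12] compute a min-cost popular perfect matching in an exact instance, and we use their algorithm as a subroutine. For non-randomized matchings, the hospitals/residents case with complete lists is also known to be tractable; see [12, Section 1.1].

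Several of our tools come from earlier work. Joining two copies of $G$ is an idea from [11, 10]. Rounding with one random number follows Teo and Sethuraman [17] and [10]. Our labellings restate the colourful stable matchings of [12]. Lemma 9 is a version of Early's theorem [5] that weakly separated collections induce matroid subdivisions; we give a direct proof. Weight splitting for valuated matroids was applied to popular maximum-utility matchings in [3].

Section 2 has the preliminaries. Section 3 obtains popular half-integral matchings from an exact instance $G^*$, and Section 4 proves the converse. Section 5 deals with wide vertices that are not full.

## 2 Preliminaries

A *prefix* of $E(v)$ is an initial segment of $v$'s list, possibly empty or the whole list. We write $t^+=\max(t,0)$ and $z(S)=\sum_{e\in S}z_e$. We use $[\cdot]$ for indicators and $\operatorname{frac}$ for the fractional part. Define
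$$D(S,T)=\max_{P\text{ a prefix}}\big(|S\cap P|-|T\cap P|\big).$$
A prefix attaining this maximum is a *peak* of $(S,T)$.

▶ **Lemma 2.** $\mathsf{vote}_v(S,T)=2D(S,T)-|S\setminus T|-(|T|-|S|)^+$.

**Proof.** There are $k=|S\setminus T|+(|T|-|S|)^+$ pairs, and none is tied. Join each element on the $S$-side to all better elements on the $T$-side. These neighbourhoods are nested. So the largest Hall deficiency is the largest excess of $S$-side over $T$-side elements in a prefix of the padded list. Blanks do not increase this maximum, so it equals $D(S,T)$. The best pairing for $T$ therefore lets it win exactly $k-D(S,T)$ pairs. ◀

**Separated sets.** Using one pairing for both votes shows that $\mathsf{vote}_v(S,T)+\mathsf{vote}_v(T,S)\le0$. We call $S$ and $T$ *separated* if $|S|=|T|$ and equality holds.

For prefixes $P,Q$, the *arc from $P$ to $Q$* is $Q\setminus P$ if $P\subseteq Q$, and $E(v)\setminus(P\setminus Q)$ otherwise. It is what one passes in reading the list cyclically from the end of $P$ to the end of $Q$.

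▶ **Lemma 3.** *Let $S,T$ be separated, let $P$ be a peak of $(S,T)$, and let $Q$ be a peak of $(T,S)$. The arc from $P$ to $Q$ contains $T\setminus S$ and is disjoint from $S\setminus T$. In particular, no four edges of the list alternate between $S\setminus T$ and $T\setminus S$.*

**Proof.** Let $J$ be the arc. Since $|S|=|T|$, we have $|T\cap J|-|S\cap J|=D(S,T)+D(T,S)$. By Lemma 2 and separation, this equals $|T\setminus S|$, which gives the first statement. The second follows because $J$ or its complement is an interval of the list. ◀

**Profiles.** A *profile* $\mu$ gives each vertex $v$ a distribution $\mu_v$ on subsets of $E(v)$ that obey its quotas. We require that the two endpoints of each edge $e$ include it with the same probability $x_e$. Put
$$q_v(T)=\sum_S\mu_v(S)\,\mathsf{vote}_v(S,T),\qquad \Delta(\mu,N)=\sum_v q_v(N(v)).$$
Every mixed matching has a profile, which determines its cost and whether it is popular.

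In an exact instance, call $\mu$ *good* if $\Delta(\mu,N)\ge0$ for all perfect matchings $N$ and the support of each $\mu_v$ is pairwise separated. **The profile of a popular mixed matching $\Pi$ in an exact instance is good.** Indeed,
$$0\le\mathbb E_{N\sim\Pi}\,\Delta(\Pi,N)=\tfrac12\sum_v\sum_{S,T}\mu_v(S)\mu_v(T)\big(\mathsf{vote}_v(S,T)+\mathsf{vote}_v(T,S)\big),\tag{1}$$
and no term on the right is positive.

**Edge probabilities do not determine popularity.** Let $h$ have capacity 2, let all other capacities be 1, and let $\mathsf{low}=0$. The lists, best first, are:

| vertex | list | vertex | list |
|---|---|---|---|
| $a_1$ | $b,\ h$ | $h$ | $a_1,\ a_2,\ a_3,\ a_4$ |
| $a_2$ | $b',\ h$ | $b$ | $a_4,\ a_1$ |
| $a_3$ | $h,\ b'$ | $b'$ | $a_3,\ a_2$ |
| $a_4$ | $h,\ b$ | | |

Let $M_{ij}$ be the matching that fills all vertices and gives $a_i,a_j$ to $h$. Both $M_{12}$ and $M_{34}$ are stable, hence popular [1], so the fair lottery over them is popular. The fair lottery over $M_{13}$ and $M_{24}$ has the same edge probabilities. It is not popular, because $\Delta(M_{13},M_{24})+\Delta(M_{24},M_{13})=-2$.

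**Known results that we use.** Vertices of capacity 0 are deleted, with their edges, before the next theorem is applied.

▶ **Theorem 4** (Kavitha and Makino [12]). *An exact instance that has a perfect matching has a popular perfect matching, and one of minimum cost can be computed in polynomial time.*

A function $\Phi:\mathbb Z^X\to\mathbb R\cup\{\infty\}$ is *M-convex* if it has the following exchange property. For all $z,z'$ in its domain and all $i$ with $z_i>z'_i$, there is $j$ with $z_j<z'_j$ and
$$\Phi(z)+\Phi(z')\ge\Phi(z-\chi_i+\chi_j)+\Phi(z'+\chi_i-\chi_j).$$
We identify a set $T$ with its incidence vector $\chi_T$. All our domains are finite and nonempty. The following facts are in [15, 16].

- **(M1)** A real function on the $k$-subsets of $X$ is M-convex if the following holds for every $(k-2)$-set $L$ and distinct $e_1,\dots,e_4\notin L$. Writing $\Phi_{ij}=\Phi(L\cup\{e_i,e_j\})$, the minimum of $\Phi_{12}+\Phi_{34}$, $\Phi_{13}+\Phi_{24}$ and $\Phi_{14}+\Phi_{23}$ is attained at least twice.
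- **(M2)** M-convexity is preserved by adding an affine function, translating or negating the argument, fixing coordinates, direct sums and infimal convolution. It is also preserved by *aggregation*, which replaces a group of coordinates by their sum and minimizes. A point of the domain that is not a minimizer can be improved by a step $\chi_j-\chi_i$.
- **(M3)** Let $\Phi_1,\Phi_2$ be M-convex set functions whose domains intersect. There is a linear function $\pi$ with $\min(\Phi_1+\Phi_2)=\min(\Phi_1-\pi)+\min(\Phi_2+\pi)$. Given value oracles and a point of each domain, $\Phi_1+\Phi_2$ can be minimized in polynomial time.

## 3 The graph $G^*$

Take two disjoint copies of $G$, and write $v'$ and $v''$ for the copies of $v$. Whenever $\mathsf{low}(v)<\mathsf{cap}(v)$, add the edge $(v',v'')$ at the bottom of both lists; this is the *link* of $v$. Give $v'$ and $v''$ lower and upper quota $\mathsf{cap}(v)$. The result is an exact instance $G^*$, bipartite with sides $A'\cup B''$ and $B'\cup A''$.

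**The function $f$.** A perfect matching $W$ of $G^*$ restricts to two matchings $M',M''$ of $G$ with the same degrees. We call them the *halves* of $W$, and $f(W)$ is the fair lottery over them. We call $W$ *proper* if it contains no link of a wide vertex.

In the other direction, let $\mu$ be a profile in $G$ in which each $v$ always has at least $\mathsf{cap}(v)-1$ edges. Give $\mu_v$ to both $v'$ and $v''$, adding the link to the sets of size $\mathsf{cap}(v)-1$. This is a profile $\mu^*$ in $G^*$. A link acts in every comparison exactly as a blank does. So for every perfect matching $W$ with halves $N',N''$,
$$\Delta(\mu^*,W)=\Delta(\mu,N')+\Delta(\mu,N'').\tag{2}$$
If $\mu$ is the profile of $\Pi$, then $\mu^*$ is the profile of the mixed matching $\Pi^*$ that uses the same $M\sim\Pi$ in both copies. By (2), $\Pi^*$ is popular whenever $\Pi$ is.

**Labellings.** In any instance, a *labelling* of a matching $M$ gives each vertex an integer *level* $\ell_v$ and a prefix $P_v$. Writing $Y_v(e)=\ell_v+[e\in P_v]$, we require for every edge $e=(u,v)$ that
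$$e\in M\iff Y_u(e)+Y_v(e)\ge1 .$$
If $P_v=E(v)$, we may *raise* $v$, that is, replace $P_v$ by $\emptyset$ and increase $\ell_v$ by 1. This leaves $Y_v$ unchanged.

▶ **Lemma 5.** *Let $M$ have a labelling, let $N$ be a matching, and let $\delta_v=|N(v)|-|M(v)|$. Then*
$$\Delta(M,N)\ge\sum_v\big(2\ell_v\delta_v-\delta_v^+\big).$$
*In particular, a labelled perfect matching of an exact instance is popular.*

**Proof.** Let $S=M(v)$ and $T=N(v)$. Using the prefix $P_v$ in Lemma 2 gives
$$\mathsf{vote}_v(S,T)\ge 2\big(Y_v(S)-Y_v(T)\big)-|S\setminus T|+2\ell_v\delta_v-\delta_v^+ .$$
For $e=(u,v)$ put $w(e)=Y_u(e)+Y_v(e)$. Summed over all vertices, the first two terms give
$$2\sum_{e\in M\setminus N}(w(e)-1)-2\sum_{e\in N\setminus M}w(e),$$
which is nonnegative. ◀

▶ **Theorem 6.** *If $W$ is a proper perfect matching of $G^*$ with a labelling, then $f(W)$ is popular in $G$.*

**Proof.** After raising vertices, no prefix contains a link. The labelling then restricts to labellings of both halves $M',M''$. For any matching $N$ of $G$, Lemma 5 gives
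$$\Delta(M',N)+\Delta(M'',N)\ge2\sum_v\big((\ell_{v'}+\ell_{v''})\delta_v-\delta_v^+\big).$$
If $\delta_v>0$, then $v$ is not full in $M'$. So its link is in $W$, and $\ell_{v'}+\ell_{v''}\ge1$.

If $\delta_v<0$, then $|M'(v)|>\mathsf{low}(v)$, so $v$ has a link. This link is not in $W$, since otherwise $v$ would be wide. So $\ell_{v'}+\ell_{v''}\le0$. Thus every term of the sum is nonnegative. ◀

Lemma 5 also bounds the degrees in a popular mixed matching.

▶ **Lemma 7.** *Let $\mathsf{low}=0$ and let $M_0$ be stable. Then $M_0$ is popular. Moreover, every matching $M$ in the support of a popular mixed matching has $|M(v)|\ge|M_0(v)|$ for all $v$.*

**Proof.** Let $P_v$ be the shortest prefix containing $M_0(v)$ if $v$ is full, and $E(v)$ otherwise. By stability, an edge is in $M_0$ exactly when it lies in the prefixes of both endpoints. So we get one labelling with level $0$ on $A$ and $-1$ on $B$, and another with the sides exchanged.

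Given $N$, raise in both labellings every $v$ with $\delta_v>0$; such a vertex is not full. The two levels of $v$ now sum to $1$ if $\delta_v>0$, and to $-1$ otherwise. Adding the two bounds from Lemma 5 gives $\Delta(M_0,N)\ge\sum_v(-\delta_v)^+\ge0$. For popular $\Pi$ it follows that
$$0\le\Delta(\Pi,M_0)\le-\mathbb E_{M\sim\Pi}\,\Delta(M_0,M)\le-\mathbb E_{M\sim\Pi}\sum_v\big(|M_0(v)|-|M(v)|\big)^+,$$
so every term of the last sum vanishes on the support of $\Pi$. ◀

## 4 Constructing popular perfect matchings in $G^*$

The main step is the following theorem, which holds in every exact instance.

▶ **Theorem 8.** *Every good profile $\mu$ of an exact instance is the profile of a distribution on labelled perfect matchings. Given an explicit rational $\mu$, such a distribution can be computed in polynomial time.*

Applied to a point mass, this shows that every popular perfect matching has a labelling. We need two lemmas for the proof.

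▶ **Lemma 9.** *Let $\nu$ be a distribution on pairwise separated $k$-subsets of a list. Then $T\mapsto\sum_S\nu(S)D(S,T)$ is M-convex on the $k$-subsets.*

**Proof.** We check (M1). Fix $L$ and $e_1\succ e_2\succ e_3\succ e_4$. The *type* of a prefix is the number of $e_i$ that it contains, modulo 4. For $S$ in the support let
$$H_S(P)=|S\cap P|-|L\cap P|-\tfrac12\,|\{e_1,\dots,e_4\}\cap P|,\qquad \eta_S=\max_PH_S(P).$$
The value $H_S(P)$ is an integer on even types and lies in $\mathbb Z+\frac12$ on odd types. So the types on which $\eta_S$ is attained all have the same parity. On types of the other parity, $H_S\le\eta_S-\frac12$. On a remaining type of the same parity, $H_S\le\eta_S-1$.

The number $D_{ij}=D(S,L\cup\{e_i,e_j\})$ is the maximum of $H_S(P)+\varepsilon_{ij}(\text{type of }P)$. On types $0,1,2,3$ the offsets are
$$\varepsilon_{13}=-\varepsilon_{24}=(0,-\tfrac12,0,-\tfrac12),\quad \varepsilon_{12}=-\varepsilon_{34}=(0,-\tfrac12,-1,-\tfrac12),\quad \varepsilon_{14}=-\varepsilon_{23}=(0,-\tfrac12,0,\tfrac12).$$
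This gives the following values of $D_{ij}-\eta_S$.

| types attaining $\eta_S$ | 13 | 24 | 12 | 34 | 14 | 23 |
|---|---|---|---|---|---|---|
| 0 | 0 | 0 | 0 | 0 | 0 | 0 |
| 2 | 0 | 0 | −1 | 1 | 0 | 0 |
| 0 and 2 | 0 | 0 | 0 | 1 | 0 | 0 |
| 1 | −½ | ½ | −½ | ½ | −½ | ½ |
| 3 | −½ | ½ | −½ | ½ | ½ | −½ |
| 1 and 3 | −½ | ½ | −½ | ½ | ½ | ½ |

The three sums in (M1) are equal, with two exceptions. The sum $D_{12}+D_{34}$ is larger in the row "0 and 2", and $D_{14}+D_{23}$ is larger in the row "1 and 3". It suffices to show that these two rows do not both occur in the support.

Suppose $H_S$ is maximal at $P_0,P_2$ and $H_T$ is maximal at $P_1,P_3$, where $P_i$ has type $i$. The difference $H_S(P)-H_T(P)=|S\cap P|-|T\cap P|$ exceeds $\eta_S-\eta_T$ at $P_0,P_2$, and is smaller than $\eta_S-\eta_T$ at $P_1,P_3$. So the four consecutive arcs $P_0\to P_1\to P_2\to P_3\to P_0$ contain elements of $T\setminus S$, $S\setminus T$, $T\setminus S$ and $S\setminus T$, respectively. This contradicts Lemma 3. ◀

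A *witness* for a profile $\mu$ gives each vertex a real number $\beta_v$ and a distribution $\lambda_v$ on pairs $(S,P)$, where $P$ is a prefix and $S$ has distribution $\mu_v$. Put
$$F_v(e)=\Pr_{(S,P)\sim\lambda_v}[e\in P],\qquad y_v(e)=\beta_v+F_v(e).$$
We require two conditions.

- **(W1)** If $\lambda_v(S,P)>0$, then $P$ is a peak of $(S,T)$ for every $T$ in the support of $\mu_v$.
- **(W2)** Every edge $e=(a,b)$ has $y_a(e)+y_b(e)\ge x_e$ if $x_e>0$, and $y_a(e)+y_b(e)\le x_e$ if $x_e<1$.

For fixed $\mu$, the witnesses are the solutions of a linear system of polynomial size.

▶ **Lemma 10.** *Every good profile has a witness.*

**Proof.** By Lemma 2, on sets of size $\mathsf{cap}(v)$ we have
$$q_v(T)=2\sum_S\mu_v(S)D(S,T)+x(T)-\mathsf{cap}(v).$$
This function is M-convex by Lemma 9. Apply (M3) to the direct sums $\sum_{a\in A}q_a$ and $\sum_{b\in B}q_b$, whose common domain is the set of perfect matchings. Put $\pi_v=\pi$ for $v\in A$ and $\pi_v=-\pi$ for $v\in B$. Then
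$$\sum_v\min_T\big(q_v(T)-\pi_v(T)\big)=\min_N\Delta(\mu,N)\ge0 .$$
On the other hand, $\mathbb E_{T\sim\mu_v}\,q_v(T)=0$ by separation. Also $\sum_v\mathbb E_{T\sim\mu_v}\,\pi_v(T)=0$, because the two endpoints of an edge include it with the same probability. Hence every $T$ in the support of $\mu_v$ minimizes $q_v-\pi_v$.

Fix $v$ and let $\rho_v(e)=(x_e-\pi_v(e))/2$. Consider the following program, in which $S$ ranges over the support of $\mu_v$ and $P$ over all prefixes:
$$\begin{aligned}\text{minimize}\quad&\textstyle\sum_S\mu_v(S)\,t_S+\sum_{e\in E(v)}\rho_v(e)\,z_e\\ \text{subject to}\quad&t_S+z(P)\ge|S\cap P|\ \ \forall S,P,\qquad z(E(v))=\mathsf{cap}(v),\qquad 0\le z\le1 .\end{aligned}$$
In the variables $z(P)$ and $-t_S$, each constraint bounds a difference of two variables by an integer. The system is totally unimodular, so it has an integral optimum.

At $z=\chi_T$ the best choice is $t_S=D(S,T)$, with value $(q_v(T)-\pi_v(T)+\mathsf{cap}(v))/2$. So every $T$ in the support gives an optimal solution.

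Take optimal dual multipliers $\lambda_v(S,P)\ge0$ for the first family of constraints and $\beta_v$ for the equation. Since $t_S$ is free, $\sum_P\lambda_v(S,P)=\mu_v(S)$. Complementary slackness with each $T$ in the support gives (W1).

The reduced cost of $z_e$ is $\rho_v(e)-y_v(e)$. So complementary slackness also gives $y_v(e)\ge\rho_v(e)$ if some set in the support contains $e$, and $y_v(e)\le\rho_v(e)$ if some set in the support omits $e$. Since $\rho_a(e)+\rho_b(e)=x_e$, we obtain (W2). ◀

**Proof of Theorem 8.** Fix a witness. For each $v$, cut $[0,1)$ into half-open intervals of lengths $\lambda_v(S,P)$, one for each pair in the support, in nondecreasing order of $P$. Let $(S_v(\xi),P_v(\xi))$ be the pair at the point $\xi$. Thus $e\in P_v(\xi)$ exactly when $\xi+F_v(e)\ge1$.

▶ **Claim 11.** *We have $e\in S_v(\xi)$ if and only if $\operatorname{frac}(\xi+F_v(e))<x_e$.*

**Proof.** Read the intervals cyclically, starting at $1-F_v(e)$. We first meet the prefixes that contain $e$ and then those that do not, each group in nondecreasing order. So if $(S,P)$ is read before $(T,Q)$, the arc from $P$ to $Q$ does not contain $e$.

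By (W1) and Lemma 3, this arc contains $T\setminus S$. Hence $e\in T$ implies $e\in S$. The pairs whose set contains $e$ therefore come first in this reading, and their total length is $x_e$. ◀

Draw $\theta$ uniformly from $(0,1)$. Put $\theta_v=\theta$ on $A$ and $\theta_v=1-\theta$ on $B$. Let $\xi_v=\operatorname{frac}(\beta_v+\theta_v)$. Give $v$ the set $S_v(\xi_v)$, the prefix $P_v(\xi_v)$ and the level $\ell_v=\lfloor\beta_v+\theta_v\rfloor$. The set has distribution $\mu_v$, and
$$Y_v(e)=\ell_v+[e\in P_v(\xi_v)]=\lfloor y_v(e)+\theta_v\rfloor .\tag{3}$$

Fix an edge $e=(a,b)$ and let $\varphi=\operatorname{frac}(y_a(e)+\theta_a)$. Apart from at most one value of $\theta$, we have $\varphi\ne x_e$. Since $\theta_a+\theta_b=1$, equation (3) gives
$$Y_a(e)+Y_b(e)=\lfloor y_a(e)+y_b(e)+1-\varphi\rfloor .$$
By Claim 11 and (W2),
$$e\in S_a(\xi_a)\iff\varphi<x_e\iff\varphi\le y_a(e)+y_b(e)\iff Y_a(e)+Y_b(e)\ge1 .$$
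The same argument applies at $b$. So for all but finitely many $\theta$, the endpoints of every edge agree on whether to include it, and the chosen sets form a labelled perfect matching.

A witness can be found by linear programming, and the matching changes at only polynomially many values of $\theta$. So the distribution can be listed in polynomial time. ◀

We can now prove the main theorem. Let $\mathcal Q$ be the set of vectors $x(\Pi)$, where $\Pi$ is popular and every wide vertex is full with probability 1.

▶ **Theorem 12.** *In every instance, $\mathcal Q$ is the convex hull of the vectors $x(f(W))$, where $W$ is a proper popular perfect matching of $G^*$. In polynomial time one can find a popular half-integral matching that minimizes $c$ over $\mathcal Q$, or decide that $\mathcal Q$ is empty. Moreover, $\mathcal Q=\mathcal P\neq\emptyset$ in each of the following cases:*

*(a) there are no wide vertices;*

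*(b) $\mathsf{low}=0$ and a stable matching fills every wide vertex.*

**Proof.** A proper popular perfect matching $W$ has a labelling by Theorem 8. So $f(W)$ is popular by Theorem 6, and $x(f(W))\in\mathcal Q$. The set $\mathcal Q$ is convex, which gives one inclusion.

Conversely, let $\Pi$ be popular with all wide vertices full, and let $\mu$ be its profile. Then $\Pi^*$ is defined and popular, so $\mu^*$ is good. By Theorem 8, $\mu^*$ is the profile of a random labelled perfect matching $W$. This matching is popular by Lemma 5. It is proper, since the links of wide vertices have probability 0. Each half has profile $\mu$, so $x(\Pi)=\mathbb E\,x(f(W))$.

For the algorithm, give both copies of each edge $e$ the cost $c(e)/2$. Give links of wide vertices the cost $1+\sum_e|c(e)|$, and other links the cost 0. Apply Theorem 4 to $G^*$. If there is no perfect matching, or the output $W$ is not proper, then $\mathcal Q$ is empty. Otherwise return $f(W)$.

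In case (a), $\mathcal Q=\mathcal P$ by definition. Doubling any matching of $G$ gives a perfect matching of $G^*$, so $\mathcal Q\ne\emptyset$ by Theorem 4. Case (b) follows from Lemma 7. ◀

▶ **Corollary 13.** *Suppose $G$ is exact, or $\mathsf{low}=0$ and a stable matching fills every vertex. Then $\mathcal P$ is the convex hull of the popular matchings, and a min-cost popular matching can be computed in polynomial time.*

**Proof.** The exact case follows from Theorem 8, Lemma 5 and Theorem 4.

In the other case, let $\mu$ be the profile of a popular mixed matching. By Lemma 7, every link has probability 0 in $\mu^*$. The witnesses for $\mu^*$ form a convex set that is invariant under exchanging the two copies. So there is a witness that agrees on $v'$ and $v''$ for all $v$. For the link $e$ of $v$, condition (W2) gives $y_{v'}(e)\le0$.

Round this witness as in Theorem 8, and raise vertices as in Theorem 6. By (3), $\ell_{v'}=Y_{v'}(e)\le0$. Every vertex is full in the half $M'$, so Lemma 5 shows that $M'$ is itself popular. The random matching $M'$ has profile $\mu$, which proves the first statement. For the second, apply this construction to the output of Theorem 12 and take the cheapest $M'$. ◀

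## 5 Wide vertices that are not full

When a wide vertex has a vacancy, a rival matching can either increase or decrease its degree, and the proof of Theorem 6 no longer applies. Theorem 8 can still be used to optimize over mixed matchings.

▶ **Theorem 14.** *Let $G$ be any instance, with an integer $d_v\in[\mathsf{low}(v),\mathsf{cap}(v)]$ for each wide vertex $v$. Consider the popular mixed matchings of $G$ in which every wide vertex $v$ always has degree $d_v$. In polynomial time one can find one of minimum cost, or decide that there is none.*

*In particular, a min-cost popular mixed matching can be computed in polynomial time if $\mathsf{low}=0$ and a stable matching has maximum size.*

**Proof.** Let $G_d$ be obtained by setting both quotas of each wide vertex $v$ to $d_v$, and let $G_d^*$ be its doubled instance. If $G_d$ has no matching, there is no solution. Otherwise we proceed in three steps.

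*Step 1: few sets can occur at a vertex.* Let $\mathcal S_v$ be the family of sets that $v'$ receives in popular perfect matchings of $G_d^*$. The uniform distribution on all these matchings is popular. So $\mathcal S_v$ is pairwise separated, and the profile of this distribution has a witness.

For each $S\in\mathcal S_v$, choose a prefix $P$ with $\lambda_{v'}(S,P)>0$. If $S$ and $T$ get the same prefix, then Lemma 3 applies with an empty arc, so $S=T$. Hence $|\mathcal S_v|\le|E(v)|+2$.

Theorem 4, with costs in $\{0,\pm1\}$, tests whether some popular perfect matching contains given edges and avoids other given edges. Branching on the edges at $v'$ and discarding empty branches therefore lists $\mathcal S_v$ in polynomial time.

*Step 2: a linear program.* Consider profiles $\mu$ in which $\mu_v$ is supported on the sets of $\mathcal S_v$, with links removed. Minimize $c\cdot x$ over these profiles, subject to
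$$\Delta(\mu,N)\ge0\quad\text{for every matching $N$ of }G.\tag{4}$$

A popular mixed matching $\Pi$ with the prescribed degrees is popular in $G_d$, so $\Pi^*$ is popular in $G_d^*$. By Theorem 8 and Lemma 5, the profile of $\Pi$ is feasible for this program.

Conversely, if $\mu$ is feasible, then $\mu^*$ is good in $G_d^*$ by (2). Theorem 8 gives a random perfect matching whose half $M'$ has profile $\mu$. By (4), the distribution of $M'$ is popular in $G$.

The program has polynomially many variables and small integer coefficients in its constraints. By the ellipsoid method [9], it remains to separate over (4).

*Step 3: separation.* Fix a profile $\mu$ with the above supports. Choose $\sigma_v\in\{0,1\}$ for each wide vertex $v$ and put
$$\tilde q_v(T)=\sum_S\mu_v(S)\big(2D(S,T)-|S\setminus T|\big)-\sigma_v(|T|-d_v).$$
For the other vertices put $\tilde q_v=q_v$. By Lemma 2, $\tilde q_v\ge q_v$. At a wide vertex, equality holds if $|T|=d_v$ or if $\sigma_v=[\,|T|>d_v]$.

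Define $\Phi_v(\chi_T,-|T|)=\tilde q_v(T)$ on the sets $T$ that obey the quotas of $v$ in $G$. We claim that $\Phi_v$ is M-convex. If $v$ is not wide, this is Lemma 9 applied at $v'$; the last coordinate is constant or a translate of the link coordinate.

If $v$ is wide, append $\mathsf{cap}(v)-\mathsf{low}(v)$ new elements to its list. Extend each $S$ in the support to $\hat S$ by adding the *last* $\mathsf{cap}(v)-d_v$ of them. The sets $\hat S$ are still separated. For any $\mathsf{cap}(v)$-subset $\hat T$ of the extended list, with $T=\hat T\cap E(v)$, we have $D(\hat S,\hat T)=D(S,T)$. Indeed, a new prefix that contains no new element of $\hat S$ gives at most $|S|-|T|$. Any other new prefix has its complement inside $\hat S$, and so gives at most 0. The claim now follows from Lemma 9 by aggregating the new coordinates and adding an affine function.

The separation algorithm tries every vector $d'$ within the quotas that satisfies $\sum_v|d'_v-d_v|\le2$. For each, it minimizes $\Delta(\mu,N)$ over the matchings of $G_{d'}$, if there are any. Equivalently, it minimizes $\Delta(\mu,N')+\Delta(\mu,N'')$ over the perfect matchings of $G_{d'}^*$. Each vertex contributes an M-convex function to this sum, because $q_v-\tilde q_v$ is constant on sets of a given size. So (M3) solves this problem in polynomial time.

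Suppose that some matching $N$ violates (4), but no matching of $G_d$ does. We show that the algorithm still finds a violation. As in Step 2, $\mu$ is the profile of a mixed matching that is popular in $G_d$. By (1), any $M$ in its support has $\Delta(\mu,M)=0$.

Set $\sigma_v=[\,|N(v)|>d_v]$. View each $\Phi_v$ as a function on $\mathbb Z^{E\cup A\cup B}$ whose domain vanishes outside $E(v)\cup\{v\}$. Take the infimal convolution of the functions $\Phi_a(z)$ for $a\in A$ and $\Phi_b(-z)$ for $b\in B$, and fix all edge coordinates to 0. By (M2), the result $\Phi$ is M-convex. Its argument is a degree vector, negated on $A$. Its value is the minimum of $\sum_v\tilde q_v$ over the matchings with those degrees.

The function $\Phi$ is 0 at the degrees of $M$ and negative at the degrees of $N$. By (M2), it is negative at a vector obtained from the degrees of $M$ by changing two entries by one each. Since $q_v\le\tilde q_v$, some matching with these degrees violates (4). Its degrees at the wide vertices form one of the vectors $d'$ that we tried.

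Finally, suppose $\mathsf{low}=0$ and a stable matching $M_0$ has maximum size. By Lemma 7, all matchings in the support of a popular mixed matching have the same degrees as $M_0$. So we may take $d_v=|M_0(v)|$. ◀

In a hospitals/residents instance with complete lists, a stable matching matches all residents or fills all hospitals. So the last statement of Theorem 14 applies.

For half-integral matchings, a single wide vertex is already enough to make the problem hard.

▶ **Theorem 15.** *Computing a min-cost popular half-integral matching is NP-hard, even if $\mathsf{low}=0$, one vertex has capacity 2 and all others have capacity 1. For such instances $\mathcal P$ need not be half-integral.*

**Proof.** We reduce from unweighted Max-Cut [8]. Given a graph with vertex set $U$, let $R$ consist of both orientations of each edge.

The set $A$ consists of $r$, $s$, and $a_i,a'_i$ for $i\in U\cup R$. The set $B$ consists of $g$, $h$, and $b_i,b'_i$ for $i\in U\cup R$. Only $h$ has capacity 2. In the lists below, $w\in U$, $j=(u,v)\in R$ and $i\in U\cup R$. Each set in braces is ordered arbitrarily.

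| vertex | list | vertex | list |
|---|---|---|---|
| $a_w$ | $g,\ b_w,\ \{b_j: j\text{ leaves }w\},\ b'_w$ | $b_w$ | $a'_w,\ \{a_j:j\text{ enters }w\},\ a_w$ |
| $a_j$ | $b_j,\ b'_j,\ b_v,\ h$ | $b_j$ | $a'_j,\ a_u,\ s,\ a_j$ |
| $a'_i$ | $b'_i,\ b_i$ | $b'_i$ | $a_i,\ a'_i$ |
| $r$ | $g$ | $g$ | $\{a_w:w\in U\},\ r$ |
| $s$ | $\{b_j:j\in R\},\ h$ | $h$ | $s,\ \{a_j:j\in R\}$ |

A matching is *regular* if it consists of $(r,g)$, $(s,h)$ and, for each $i$, either the *straight* pair $(a_i,b_i),(a'_i,b'_i)$ or the *crossed* pair $(a_i,b'_i),(a'_i,b_i)$. The edges of regular matchings are also called regular.

▶ **Claim 16.** *Let $\Pi$ be a distribution on regular matchings in which $i$ is crossed with probability $p_i$. Then $\Pi$ is popular if and only if every $j=(u,v)\in R$ satisfies*
$$p_j\ge1-p_v\qquad\text{and}\qquad p_j\ge p_u-\tfrac12 .\tag{5}$$

**Proof.** Let $\mathrm{wt}(e)$ be the total expected vote for $e$ against $\Pi$, cast by the endpoints of $e$ other than $h$. Regular edges have weight 0. For $w\in U$ and $j=(u,v)$, the other weights are
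$$\mathrm{wt}(a_w,g)=2,\qquad \mathrm{wt}(a_u,b_j)=2p_u-2p_j,\qquad \mathrm{wt}(a_j,b_v)=-2p_v,$$
$$\mathrm{wt}(s,b_j)=2-2p_j,\qquad \mathrm{wt}(a_j,h)=-1 .$$
Adding the votes of $h$ and of the unmatched vertices gives
$$-\Delta(\Pi,N)=\mathrm{wt}(N)-\#\{\text{unmatched vertices other than }h\}+[(s,h)\in N]-[\,|N(h)|\le1].$$

For necessity, start from the matching in which all pairs are straight.

- Replace $(r,g),(a_v,b_v),(a_j,b_j),(s,h)$ by $(a_v,g),(a_j,b_v),(s,b_j)$. This gives $-\Delta(\Pi,N)=2-2p_v-2p_j$.
- Instead, replace $(a_u,b_u),(a_j,b_j)$ by $(a_u,b_j),(a_j,h)$. This gives $-\Delta(\Pi,N)=2p_u-2p_j-1$.

So popularity implies (5).

For sufficiency, assume (5) and fix $N$. We define $\alpha$ on all vertices except $h$. Let $\alpha_r=-1$ and $\alpha_g=1$. Let $\alpha$ equal $\gamma_i$ on $a_i,a'_i$ and $-\gamma_i$ on $b_i,b'_i$, where $\gamma_w=1$ for $w\in U$. The remaining values depend on $N$.

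- If $|N(h)|\le1$, let $\alpha_s=1$ and $\gamma_j=2p_j-1$ for $j\in R$.
- If $|N(h)|=2$, let $\alpha_s=2$ and $\gamma_j=(2p_j-1)^+$ for $j\in R$.

In both cases $\alpha\ge-1$, and the values of $\alpha$ sum to $\alpha_s$. Using (5), every $j=(u,v)$ satisfies
$$1-2p_v\le\gamma_j\le\min\{1-2p_u+2p_j,\ \alpha_s-2+2p_j\}.$$
Hence $\mathrm{wt}(a,b)\le\alpha_a+\alpha_b$ for every edge not incident to $h$. Therefore
$$-\Delta(\Pi,N)\le\alpha_s-[\,|N(h)|\le1]+(1-\alpha_s)\,[(s,h)\in N]-\sum_{(a_j,h)\in N}(1+\gamma_j).$$
In the first case, the first two terms cancel and the others are nonpositive. In the second case, the first two terms give 2, and each of the two edges at $h$ contributes at most $-1$. So $\Delta(\Pi,N)\ge0$. ◀

Let $C=2|R|+1$. Give regular edges the cost $-C$ and other edges the cost 0. Then add 1 to the cost of $(a_j,b'_j)$ for each $j\in R$. A distribution on regular matchings costs $-C|A|+\sum_{j\in R}p_j$. A half-integral matching that uses a non-regular matching costs at least $-C|A|+C/2$, which is more.

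The fair lotteries over two regular matchings realize exactly the vectors $p$ with entries in $\{0,\frac12,1\}$. Given such a vector satisfying (5), let $X=\{w\in U:p_w=1\}$. An arc $j=(u,v)$ can have $p_j=0$ only if $v\in X$ and $u\notin X$.

Conversely, take any $X\subseteq U$. Put $p_w=1$ on $X$ and $p_w=\frac12$ on $U\setminus X$. Put $p_j=0$ on the arcs entering $X$ from outside, and $p_j=\frac12$ on all other arcs. This satisfies (5).

So the minimum cost of a popular half-integral matching is $-C|A|+(|R|-\kappa)/2$, where $\kappa$ is the size of a maximum cut. This proves NP-hardness.

Finally, the popular distributions on regular matchings give a face of $\mathcal P$, namely the face on which the regular edges have total value $|A|$. If the input graph is a triangle, every half-integral point of this face has $\sum_{j\in R}p_j\ge2$. The choice $p_w=\frac34$, $p_j=\frac14$ satisfies (5) and has $\sum_{j\in R}p_j=\frac32$. So this face has a vertex that is not half-integral. ◀

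**Conclusions.** Half-integrality and polynomial-time optimization extend from marriage instances to many-to-many instances whose wide vertices are full. One vertex of capacity 2 with a vacancy can destroy half-integrality and make the half-integral problem NP-hard. The mixed problem remains tractable when the degrees of the wide vertices are fixed. We have not settled its complexity when these degrees may vary within the lottery.
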